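# HBeacon: A Sharp Threshold for Membership Privacy in Beacons over Gaussian Methylation Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Beacon should tell a researcher whether an institution holds patients with the disease she studies. It should not tell an attacker whether a given patient is among them. In the evaluation of MBeacon (NDSS 2019), the researcher owns five profiles of the disease, while the attacker owns only the victim's. We ask what this difference is worth to the best possible Beacon.**

We work in a model with independent Gaussian positions, a known Gaussian prior on the disease signature, and no limit on the number of positions. The Beacon holds $k\ge3$ patients, the researcher holds $m$ other profiles, and the attacker holds the victim's profile and $r$ reference profiles. We prove a sharp threshold at $r=m$. If $r<m$, a Beacon with one binary answer per position makes both the researcher's error and the attacker's advantage vanish. If $r\ge m$, the optimal advantage tends to exactly $1/k$ as the researcher's error tends to zero, which is no better than publishing one random patient. In this regime, we also determine the optimal advantage at every error level below $1/16$, up to constants that depend on the prior. For a fixed error it is $\Theta(1/(k^2\sqrt{\log k}))$, whereas differential privacy cannot certify less than order $1/k$.

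## I. Introduction

Beacons let researchers locate biomedical data before applying for access to it. Their answers also expose the patients behind them to membership inference [19], [21]. Hagestedt et al. [11] designed MBeacon, a Beacon for DNA methylation data that is protected by the differentially private mechanism SVT². They evaluated it by letting two parties query the same system. A *researcher* tries to find out whether the database covers her disease. An *attacker* tries to find out whether it contains a victim.

The two parties run the same kind of test on different inputs. The researcher averages five profiles, and the attacker has one. In [11], the averaging is a way to reduce measurement errors. We ask whether it can be the source of privacy itself: *if the researcher knows the disease slightly better than the attacker does, can a Beacon serve her at no cost to its patients? If she does not, what is the smallest possible cost?*

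### A. Contributions

We answer both questions, over all Beacons, in the Gaussian model of Section III. Let $\eta$ be the researcher's error, i.e., her false-positive rate plus her false-negative rate. Let $\mathrm{Opt}(\eta)$ be the infimum of the attacker's advantage over all Beacons with error at most $\eta$, with any number of positions. Set

$$x=\frac{\sqrt{\log(1/\eta)}}{k},\qquad \psi(x)=\min\Big\{1,\ \frac{x}{\sqrt{\log(e+1/x)}}\Big\}.$$

**Main Theorem.** *In the Gaussian model, let $k\ge3$ and $m\ge1$.*

1. *If $r<m$, then $\mathrm{Opt}(\eta)=0$ for every $\eta>0$.*
2. *If $m\le r\le\infty$ and $0<\eta\le1/16$, then $\mathrm{Opt}(\eta)=\Theta(\psi(x)/k)$, with constants depending only on the prior variance. Moreover, $\mathrm{Opt}(\eta)\to1/k$ as $\eta\to0$.*

The theorem combines one attack with two defenses.

**Membership Inference Attack.** We turn any useful Beacon into an attack with $m$ references (Theorem 1). Known tracing attacks start from an accurate estimate of some population parameter [5]. Ours only needs that the researcher's yes/no decision is usually right. It assumes knowledge of the Beacon's algorithm and need not be efficient.

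**Defense Against Fewer References.** We construct HBeacon, which answers according to a Hermite polynomial of the cohort's mean and spread (Theorem 2). It protects membership even at $r=m-1$. There, the attacker holds as many profiles as the researcher and can run her test, so the Beacon cannot simply be made unreadable to him.

**Defense Against Informed Attackers.** We match the attack with a Beacon that withstands an attacker who knows the disease signature exactly (Theorem 3).

### B. Organization

Section II provides background, and Section III defines the model. Section IV presents the attack. Sections V and VI present the two defenses. We discuss related work in Section VII and conclude in Section VIII. Two lemmas are proven in the appendix.

## II. Background

### A. MBeacon

An MBeacon query asks whether some patient's methylation value at a given position falls into a given bin. Answers are cached. As long as the privacy budget lasts, the Beacon is therefore a random table that everyone can read. The "standard" attacker of [11] must tell a member from a non-member with the same disease. Their "full" attacker may also profit from learning which disease the database covers.

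### B. Probabilistic Tools

**Distances.** We write TV for total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}\le\chi^2$. The Bhattacharyya coefficient $\mathrm{BC}=\int\sqrt{dP\,dP'}$ is multiplicative over products and satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$.

**Sub-Gaussian Variables.** A variable $U$ is $\sigma$-sub-Gaussian if $\mathbb E e^{sU}\le e^{s^2\sigma^2/2}$ for all real $s$. Such a variable is centered. By Hölder's inequality, the parameters of summands add, without any independence. A continuous local martingale that starts at $0$ and has quadratic variation at most $\sigma^2$ is $\sigma$-sub-Gaussian. By Jensen's inequality, every event $\Omega$ of probability $p$ satisfies

$$|\mathbb E[U\mathbf 1_\Omega]|\le\sigma p\sqrt{2\log(1/p)}. \tag{1}$$

**Wick Products.** For centered, jointly Gaussian $U_1,\dots,U_n$, the Wick product $:\!U_1\cdots U_n\!:$ is the component of $U_1\cdots U_n$ orthogonal to all polynomials of lower degree. It is multilinear, and $:\!U^n\!:$ is the monic Hermite polynomial for the variance of $U$. We use three facts from [14, Ch. 3–5].

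- **(W1)** Conditioning on further jointly Gaussian variables replaces each factor by its conditional expectation.
- **(W2)** $\|:\!U_1\cdots U_n\!:\|_2\le\sqrt{n!}\prod_i\|U_i\|_2$, with equality if all factors coincide. Wick products factor over independent groups of variables.
- **(W3)** Every linear combination $F$ of Wick products of degree $n$ satisfies $\|F\|_4\le3^{n/2}\|F\|_2$.

## III. Model

### A. Data and Beacons

We measure $d$ positions relative to the general population. A disease has a *signature* $\theta\sim N(0,\lambda^{-1}I_d)$, where $\lambda>0$ is public. Given $\theta$, all profiles in Table I are independent with law $N(\theta,I_d)$.

TABLE I. NOTATIONS.

| Notation | Description |
|---|---|
| $X_1,\dots,X_k$ | The cohort in the Beacon |
| $X_0$ | A non-member with the same disease |
| $Z=(Z_1,\dots,Z_m)$ | The researcher's profiles |
| $R=(R_1,\dots,R_r)$ | The attacker's reference profiles |
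| $\bar X$, $D_i$ | The cohort mean, and the residual $X_i-\bar X$ |

A *Beacon* is any randomized function $Y$ of the cohort, with values in a standard Borel space. Both parties can read all of $Y$. We assume that the Beacon is symmetric in its patients. Shuffling the input always achieves this, and amounts to choosing the victim uniformly among the members.

### B. Researcher Utility

Let $Y'$ be an independent copy of $Y$, i.e., the same Beacon run on an unrelated disease. The researcher's error is

$$\mathrm{Err}_m=1-\mathrm{TV}\big((Z,Y),(Z,Y')\big).$$

Her best test has an area under the ROC curve (AUC) of at least $1-\mathrm{Err}_m/2$.

### C. Threat Model

The attacker's advantage is

$$\mathrm{Adv}_r=\mathrm{TV}\big((X_1,R,Y),(X_0,R,Y)\big).$$

Every attack has AUC at most $1/2+\mathrm{Adv}_r$. For $r=\infty$, we replace $R$ by $\theta$. The advantage is nondecreasing in $r$. The researcher and standard attacker of [11] correspond to $m=5$ and $r=0$. Finally,

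$$\mathrm{Opt}(\eta)=\inf\{\mathrm{Adv}_r:\ d\ge1,\ \mathrm{Err}_m\le\eta\}.$$

## IV. Membership Inference Attack

### A. Intuition

Suppose that the attacker learns about $\theta$ gradually. At each moment, he compares his estimate of $\theta$ with and without the Beacon. If the Beacon is useful, the two estimates must drift apart. The Beacon can only have learned the direction of this drift from its patients, so the patients are correlated with it.

The drift can be arbitrarily large in high dimensions, and rare events could then account for the whole correlation. We avoid this by stopping when the accumulated drift reaches a fixed budget.

### B. The Attack

The attacker samples a Brownian bridge $(S_t)_{t\in[0,m]}$ from $0$ to $R_1+\dots+R_m$. Then $S_t=t\theta+W_t$, where $W$ is a Brownian motion independent of $(\theta,X_0,\dots,X_k,Y)$. Define

$$\mu_t=\mathbb E[\theta\mid S_{\le t}]=\frac{S_t}{t+\lambda},\qquad \mu^Y_t=\mathbb E[\theta\mid S_{\le t},Y],$$

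$$v_t=\mu_t^Y-\mu_t,\qquad Q_t=\int_0^t|v_s|^2\,ds.$$

**Algorithm 1: Scoring a victim $w$.**

1. Set $K=\frac12\log(1/\eta)$ and sample the path $S$.
2. Let $\tau$ be the first time at which $Q_t=K$, or $\tau=m$ if there is none.
3. Return $\displaystyle \ell(w)=\int_0^\tau\frac{\langle v_t,\,w-\mu_t^Y\rangle}{t+\lambda}\,dt$.

**Theorem 1.** *Let $k,d\ge1$ and $r\ge m\ge1$. Consider any Beacon with $\mathrm{Err}_m\le\eta$, where $0<\eta\le1/16$. There are $c,C>0$ depending only on $\lambda$ such that:*

*(a) $\mathrm{Adv}_r\ge c\,\psi(x)/k$.*

*(b) $k\,\mathrm{Adv}_r\ge1-2\eta^{1/4}-C/x$.*

*(c) The test $\ell(w)>K/(2k)$ flags $X_0$ with probability at most $e^{-cx^2}$. It flags at least one member with probability at least $1-2\eta^{1/4}-e^{-cx^2}$.*

### C. Proof

We first need that a useful Beacon exhausts the budget. This is proven in Appendix A.

**Lemma 1.** $p_0:=\Pr[Q_\tau=K]\ge1-\eta-\eta^{1/4}$. *In particular, $p_0\ge7/16$.*

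*Proof of Theorem 1.* For the analysis, we also use

$$\mu^X_t=\mathbb E[\theta\mid S_{\le t},Y,X_1,\dots,X_k]=\frac{S_t+k\bar X}{t+\lambda+k}.$$

By the innovation theorem [17], the processes

$$W^Y_t=S_t-\int_0^t\mu^Y_s\,ds,\qquad W^X_t=S_t-\int_0^t\mu^X_s\,ds$$

are Brownian motions in the filtrations of $(S,Y)$ and $(S,Y,X_1,\dots,X_k)$, respectively. Also, $W$ is a Brownian motion in the filtration of $(S,Y,\theta)$. The process $v$ and the stopping time $\tau$ are adapted to all three filtrations. Put

$$\kappa=2+2/\lambda+1/\sqrt\lambda,\qquad \sigma=\kappa\sqrt K.$$

**Non-members.** Since $(\theta-\mu^Y_t)\,dt=dW^Y_t-dW_t$, we have

$$\ell(X_0)=\int_0^\tau\frac{\langle v_t,\,dW^Y_t-dW_t\rangle}{t+\lambda}+\langle u,X_0-\theta\rangle,\qquad u=\int_0^\tau\frac{v_t\,dt}{t+\lambda}.$$

Each of the two stochastic integrals has quadratic variation at most $K/\lambda^2$. Cauchy–Schwarz gives $|u|^2\le K/\lambda$, and $X_0-\theta$ is standard Gaussian and independent of $u$. Hence $\ell(X_0)$ is $\sigma$-sub-Gaussian.

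**Members.** The formulas for $\mu_t$ and $\mu^X_t$ give

$$\bar X-\mu_t=\Big(1+\frac{t+\lambda}{k}\Big)(\mu^X_t-\mu_t).$$

Subtracting $v_t$ yields

$$\bar X-\mu_t^Y=\frac{t+\lambda}{k}\,v_t+\Big(1+\frac{t+\lambda}{k}\Big)(\mu^X_t-\mu_t^Y).$$

The score is affine, and $(\mu^X_t-\mu^Y_t)\,dt=dW^Y_t-dW^X_t$. Therefore,

$$\frac1k\sum_{i=1}^k\ell(X_i)=\frac{Q_\tau}{k}+N,\qquad N=\int_0^\tau\Big(\frac1{t+\lambda}+\frac1k\Big)\langle v_t,\,dW^Y_t-dW^X_t\rangle. \tag{2}$$

As before, $N$ is $\sigma$-sub-Gaussian.

**Part (c).** Each of the events $\ell(X_0)>K/(2k)$ and $N\le-K/(2k)$ has probability at most $e^{-x^2/(16\kappa^2)}$. If $Q_\tau=K$ and the second event fails, then (2) shows that some member is flagged. Lemma 1 finishes this part.

**Parts (a) and (b).** The laws of $\ell(X_i)$ and $\ell(X_0)$ are within distance $\mathrm{Adv}_r$. After enlarging the probability space, maximal coupling gives variables $\ell'_1,\dots,\ell'_k$, each distributed as $\ell(X_0)$, with $\Pr[\ell'_i\ne\ell(X_i)]\le\mathrm{Adv}_r$. Let $\Omega$ be the union of these $k$ events. Its probability $p$ is at most $k\,\mathrm{Adv}_r$.

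The variable $U=\frac1k\sum_i\ell'_i-N$ is $2\sigma$-sub-Gaussian. By (2), it equals $Q_\tau/k$ outside $\Omega$. Using (1), we get

$$\frac Kk\,(p_0-p)\le\mathbb E[U\mathbf 1_{\Omega^c}]=-\mathbb E[U\mathbf 1_\Omega]\le2\sigma p\sqrt{2\log(1/p)}.$$

Equivalently,

$$p_0-p\le\frac{4\kappa}{x}\;p\sqrt{\log(1/p)}. \tag{3}$$

Since $p\sqrt{\log(1/p)}\le1$, this proves (b).

If $p\ge1/4$, then (a) is immediate. Otherwise, (3) and Lemma 1 give $p\sqrt{\log(1/p)}\ge y$, where $y=3x/(64\kappa)$. From $\log(1/p)\le1/p$ we get $p\ge y^2$. Therefore $p\ge y/\sqrt{2\log(1/y)}\ge c\,\psi(x)$. ∎

**Weak Researchers.** The threshold does not depend on the bound $1/16$. Take a Beacon with error $\eta<1$, and run it on $j=\lceil6/(1-\eta)^2\rceil$ disjoint blocks of positions. The bounds on BC show that the error drops below $1/16$, while the advantage grows by a factor of at most $j$. Thus $\mathrm{Opt}(\eta)>0$ for all $\eta<1$ when $r\ge m$.

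## V. Defense Against Fewer References

### A. Intuition

A member's profile predicts the cohort mean better than a non-member's does. It also says something about the cohort's spread, which is independent of the profiles of all outsiders. A Beacon can therefore use the spread to cancel the membership signal without affecting the researcher.

One term resists this cancellation, because the residuals sum to zero. We arrange that the attacker can read this term essentially only through his references. For a polynomial of degree $n$, his signal then decays like the $n$th power of the accuracy of $r$ profiles. The researcher's signal decays like the $n$th power of the accuracy of $m$ profiles. A high degree amplifies any gap between the two.

### B. HBeacon

We describe a single position, so all profiles are now scalars. Set

$$\rho=m-1+\lambda,\qquad b=\frac k\rho,\qquad \alpha_j^2=\frac{j}{\lambda(j+\lambda)}.$$

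Here, $\alpha_j^2$ is the variance of the posterior mean of $\theta$ given $j$ profiles. It is strictly increasing in $j$. For $n\ge2$, define coefficients $\gamma_j$ by

$$\sum_{j=0}^n\gamma_j\,w^{n-j}v^j=(w-v)^n+nv\,\big(w-(b+1)v\big)^{n-1}. \tag{4}$$

Then $\gamma_0=1$ and $\gamma_1=0$. For $j\ge2$, let $\pi_j=(k-1)^j+(k-1)(-1)^j$. Since $k\ge3$, we have $\pi_j\ge2$. Define

$$F_n=\frac{1}{\alpha_m^n\sqrt{n!}}\Big(:\!\bar X^n\!:+\sum_{j=2}^n\frac{\gamma_j}{\pi_j}\sum_{i=1}^k:\!\bar X^{n-j}D_i^j\!:\Big). \tag{5}$$

As $\bar X$ and $D_i$ are independent, each summand is a product of two Hermite polynomials. The odd degree $n=O(\log d)$ and the clipping level $H$ are chosen in the proof.

**Algorithm 2: HBeacon.** Independently for each position:

1. Evaluate $F_n$ on the cohort's values at that position.
2. Clip the result to $[-H,H]$ and divide by $2H$, obtaining $g\in[-\frac12,\frac12]$.
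3. Answer "Yes" with probability $(1+g)/2$, and cache the answer.

**Theorem 2.** *Fix $k\ge3$, $m\ge1$ and $\lambda>0$. There is $c=c(k,m,\lambda)>0$ such that, for all large $d$, HBeacon satisfies*

$$\mathrm{Err}_m\le e^{-d^c},\qquad \mathrm{Adv}_{m-1}\le d^{-c}.$$

*If $r\le m-2$, then also $\mathrm{TV}\big((X_i,R,Y),(X_i,R,Y')\big)\le d^{-c}$ for $i\in\{0,1\}$.*

The last claim concerns the full attacker. With $r\le m-2$, he cannot even tell whether the Beacon covers the victim's disease. This is optimal, because $m-1$ references and a non-member victim are exactly the researcher's input.

### C. Privacy and Utility Proof

For $r=m-1$, the pairs $(X_1,R)$ and $(X_0,R)$ have the same law. We may thus compare $f_1=\mathbb E[F_n\mid X_1,R]$ and $f_0=\mathbb E[F_n\mid X_0,R]$ as functions on one space.

**Lemma 2.** *Fix $q$ with $\alpha_{m-1}/\alpha_m<q<1$. For all large $n$,*

$$\|\mathbb E[F_n\mid Z]\|_2=1,\qquad \|f_1-f_0\|_2\le q^n,\qquad \|\mathbb E[F_n\mid Z_1,\dots,Z_{m-1}]\|_2\le q^n.$$

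*Moreover, $\|F_n\|_4\le C_1^n$ for some $C_1=C_1(k,m,\lambda)\ge1$.*

*Proof.* Conditioning on $j$ outside profiles sends every $D_i$ to $0$ and sends $\bar X$ to the posterior mean of $\theta$. By (W1) and (W2), the resulting norm is $(\alpha_j/\alpha_m)^n$. This gives the first and third claims.

For the second claim, let $X$ be the victim's value and put

$$A=\mathbb E[\theta\mid R],\qquad V=\frac{\rho\,(X-A)}{k(\rho+1)}.$$

The variable $X-A$ is independent of $R$ and has variance $1+1/\rho$. For a member, its covariances with $\bar X$, $D_1$ and $D_i$ ($i>1$) are $1/\rho+1/k$, $1-1/k$ and $-1/k$. For a non-member, they are $1/\rho$, $0$ and $0$. The conditional expectations given $(X,R)$ are therefore:

| | $\bar X$ | $D_1$ | $D_i$, $i>1$ |
|---|---|---|---|
| Member | $A+(b+1)V$ | $(k-1)V$ | $-V$ |
| Non-member | $A+bV$ | $0$ | $0$ |

For a member, $\sum_iD_i^j$ becomes $\pi_jV^j$ inside the Wick product. Applying (W1), and then (4) with $w=A+(b+1)V$ and $v=V$, we obtain

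$$f_1=\frac{:\!(A+bV)^n\!:+\;n:\!VA^{n-1}\!:}{\alpha_m^n\sqrt{n!}},\qquad f_0=\frac{:\!(A+bV)^n\!:}{\alpha_m^n\sqrt{n!}}.$$

Since $V$ and $A$ are independent, (W2) gives

$$\|f_1-f_0\|_2=\sqrt n\,\|V\|_2\,\alpha_{m-1}^{n-1}/\alpha_m^n.$$

This is at most $q^n$ for large $n$.

Finally, $\sum_j|\gamma_j|\le2^n+n(b+2)^{n-1}$. Applying (W2) to each term of (5) bounds $\|F_n\|_2$ by an exponential in $n$, and (W3) gives the last claim. ∎

*Proof of Theorem 2.* Let $\Lambda=C_1^4/q^3$, and let $n$ be the least odd integer with $\Lambda^n\ge d$. Set $H=(C_1^2/q)^n$. Then

$$\Lambda^{-2}q^{-n}<d/H^2\le q^{-n},\qquad q^{-n}\ge d^{\,c_0},\quad\text{where } c_0=\frac{\log(1/q)}{\log\Lambda}. \tag{6}$$

Clipping changes $F_n$ by at most $\|F_n\|_4^2/H\le q^n$ in $L^2$, and conditional expectations are contractions in $L^2$. Because $n$ is odd, $g$ is an odd function, so $\mathbb Eg=0$. Hence $Y'$ is a sequence of fair coins. All laws below are products over the $d$ positions.

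**Utility.** Let $h=\mathbb E[g\mid Z]$. Lemma 2 gives $\|h\|_2\ge(1-q^n)/(2H)\ge1/(4H)$. At one position, the researcher's two hypotheses have

$$\mathrm{BC}=\mathbb E\,\frac{\sqrt{1+h}+\sqrt{1-h}}2\le1-\frac{\|h\|_2^2}{8}.$$

Thus $\mathrm{Err}_m\le\exp(-d/(128H^2))$.

**Privacy.** Let $g_1$ and $g_0$ be the conditional means of $g$ for a member and a non-member. Lemma 2 gives $\|g_1-g_0\|_2\le3q^n/(2H)$. At one position,

$$\chi^2=\mathbb E\,\frac{(g_1-g_0)^2}{1-g_0^2}\le\frac{3q^{2n}}{H^2}.$$

By additivity of KL, Pinsker's inequality and (6), we get $\mathrm{Adv}_{m-1}\le\sqrt{3q^n/2}$.

**Full attacker.** If $r\le m-2$, then $(X_0,R)$ consists of at most $m-1$ outside profiles. By Lemma 2, the conditional mean of $g$ has norm at most $q^n/H$. The same calculation gives $\mathrm{TV}((X_0,R,Y),(X_0,R,Y'))\le\sqrt{q^n/2}$. For $X_1$, the triangle inequality adds at most $\mathrm{Adv}_r$.

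By (6), all claims hold with $c=c_0/3$ for large $d$. ∎

## VI. Defense Against Informed Attackers

### A. Intuition

A noisy cohort mean shifts every member by about $1/k$ in the published direction. We choose the direction so that the residuals undo this shift for almost all members. They cannot do so for all members, since they sum to zero. At a fixed error level, it suffices to leave one member uncorrected in roughly a $1/k$ fraction of the releases. A given patient is then exposed with probability roughly $1/k^2$.

The residuals we need are provided by the next lemma, which is proven in Appendix B.

**Lemma 3.** *There are absolute constants $z_0,C>0$ with the following property. For even $k$ and $1/k\le z\le z_0$, there is an exchangeable random vector $\zeta\in\mathbb R^k$ with $\sum_i\zeta_i=0$ and*

$$\mathrm{TV}\big(\zeta_1,N(-z,1)\big)\le\frac{Cz}{k\sqrt{\log(1/z)}}.$$

### B. The Tilted Beacon

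Let $k$ be even, and set

$$s^2=1-1/k,\qquad a=3(\lambda+1)\sqrt{\log(1/\eta)},\qquad z=\frac{\sqrt2\,a}{ks}.$$

Take $\zeta$ from Lemma 3. Let $\zeta'$ be an independent, exchangeable Gaussian vector with sum zero and standard normal entries. Then $\xi=s(\zeta+\zeta')/\sqrt2$ satisfies

$$\mathrm{TV}\big(\xi_1,N(-a/k,s^2)\big)\le\frac{Cz}{k\sqrt{\log(1/z)}}. \tag{7}$$

Let $\Gamma$ be the standard Gaussian law on the hyperplane of vectors with sum zero. As a Gaussian convolution, the law of $\xi$ has a continuous, positive and symmetric density $\chi$ with respect to $\Gamma$.

**Algorithm 3: The tilted Beacon.** For $y\in\mathbb R^d$, let $\Xi(y)=\big(\langle D_i,y\rangle/|y|\big)_{i\le k}$. Publish $Y$ with density proportional to

$$\chi(\Xi(y))\,\exp\Big(-\tfrac12\big|y-a\bar X/\sqrt d\,\big|^2\Big).$$

**Theorem 3.** *Let $k,m\ge1$ and $0<\eta\le1/16$. For all large $d$, some Beacon satisfies*

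$$\mathrm{Err}_m\le\eta,\qquad \mathrm{Adv}_\infty\le\min\{1,C\psi(x)\}/k,$$

*where $C$ depends only on $\lambda$.*

### C. Privacy and Utility Proof

*Proof.* First, consider publishing a uniformly random member. Then $\langle Y,Z_1\rangle/d\to1/\lambda$ and $\langle Y',Z_1\rangle/d\to0$, so the error vanishes. With probability $1-1/k$, the victim is not chosen and is indistinguishable from a non-member. Hence $\mathrm{Adv}_\infty\le1/k$.

It remains to achieve $C\psi(x)/k$ when $x$ is below a small constant depending on $\lambda$. In this case $k$ is large. If $k$ is odd, we discard a random patient, which only changes constants. We then have $1/k\le z\le z_0$ and $z=\Theta(x)$, and we use Algorithm 3. All limits are for $d\to\infty$.

**An ideal law.** Let $P_0$ be the joint law of all variables when $Y=a\bar X/\sqrt d+G$, with independent $G\sim N(0,I_d)$. Write $\hat Y=Y/|Y|$ and $\Xi=\Xi(Y)$.

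Under $P_0$, the residuals are independent of $(\theta,\bar X,Y,Z,X_0)$. Given these variables, $\Xi$ has law $\Gamma$. The component of $D_1$ orthogonal to $\hat Y$ is independent of $\Xi$ and has covariance $s^2I$ on $\hat Y^\perp$. Define $P_*=\chi(\Xi)\,P_0$. This changes the law of $\Xi$ to that of $\xi$ and preserves everything else just stated.

The real law is $(\chi(\Xi)/J)\,P_0$, where $J=\mathbb E_0[\chi(\Xi)\mid X_1,\dots,X_k]$. Its distance from $P_*$ is $\frac12\mathbb E_0|J-1|$. Realize the cohorts for all $d$ on one probability space. Almost surely,

$$\langle D_i,D_j\rangle/d\to\mathbf 1_{i=j}-1/k,\qquad \langle D_i,\bar X\rangle/d\to0,\qquad |\bar X|^2=O(d).$$

Thus, under $P_0$ and given the cohort, $|Y|/\sqrt d\to1$ in probability and $\Xi$ converges in law to $\Gamma$. Since $\chi$ is continuous and nonnegative, $\liminf J\ge1$ almost surely. As $\mathbb E_0J=1$, we get $\mathbb E_0|J-1|=2\,\mathbb E_0(1-J)_+\to0$. We may therefore work under $P_*$.

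**Utility.** The statistic $\langle Y,Z_1\rangle/\sqrt d$ converges in law to $N(a/\lambda,\,1+1/\lambda)$. With $Y'$ in place of $Y$, it converges to $N(0,\,1+1/\lambda)$. Thresholding at the midpoint has limiting error at most

$$\exp\Big(-\frac{a^2}{8\lambda(\lambda+1)}\Big)\le\eta^{9/8}<\eta.$$

**Privacy.** Given $(\theta,Y)$, the vector $\bar X-\theta$ has law $N(u_d,\,(1-\varepsilon)I_d/k)$, where

$$\varepsilon=\frac{a^2}{a^2+kd},\qquad u_d=\frac{(1-\varepsilon)\,a}{k\sqrt d}\Big(Y-\frac{a\theta}{\sqrt d}\Big).$$

Its KL divergence from $N(a\hat Y/k,\,I_d/k)$ is $O(d\varepsilon^2)+\frac k2|u_d-a\hat Y/k|^2$, which tends to $0$ in probability. We may thus substitute the latter law at a cost of $o(1)$ in total variation.

After this substitution, $X_1-\theta=(\bar X-\theta)+D_1$ is standard Gaussian on $\hat Y^\perp$, because $1/k+s^2=1$. Its coordinate along $\hat Y$ is independent of that component, and is the sum of $\xi_1$ and an independent $N(a/k,1/k)$ variable. By (7), this coordinate is within $O(\psi(x)/k)$ of $N(0,1)$. Since $X_0-\theta$ is standard Gaussian given $(\theta,Y)$, the claim follows. ∎

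Theorem 2 proves the first part of the Main Theorem. Theorems 1 and 3 prove the second.

**Comparison with Differential Privacy.** Suppose that replacing any one patient changes the law of $Y$ by at most $\Delta$ in total variation. Replacing all $k$ patients shows that $1-\mathrm{Err}_m\le k\Delta$. Hence no worst-case guarantee for a Beacon with error $\eta$ is better than $(1-\eta)/k$. For fixed $\eta\le1/16$, the optimal advantage against an informed attacker is smaller by a factor of order $k\sqrt{\log k}$. The price is that a rare patient may be exposed much more than the others.

## VII. Related Work

**Attacks on Beacons.** Membership inference on genomic statistics goes back to Homer et al. [12] and Sankararaman et al. [20]. It was adapted to Beacons in [19], [21], and defenses are studied in [11], [19], [23]. These works analyze particular attacks or families of defenses. Our comparison between researcher and attacker is taken from [11].

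**Tracing and Reference Samples.** Building on fingerprinting codes [2], Dwork et al. [5] trace a member from accurate marginals in dimension roughly $k^2$, with as little as one reference. Their attack is efficient and does not depend on the mechanism. Theorem 1(c) gives up these two properties, but replaces accuracy by a testing guarantee with $\log(1/\eta)$ of order $k^2$. Identity (2) plays the role of their fingerprinting lemma. Theorem 2 shows that one reference does not suffice in our setting once $m\ge2$.

The closest work on reference samples is by Haghifam et al. [10]. They bound the number of references needed against noisy Gaussian mean estimators, for known and unknown covariance. We optimize over all releases that support discovery, and we locate the threshold exactly. Izzo et al. [13] showed that membership privacy is weaker than differential privacy. Publishing a random record is a folklore example in this area.

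**Memorization.** Feldman et al. [8] study Gaussian cluster identification, which is essentially our researcher's task for $m=1$. They lower-bound the mutual information between the release and the data given $\theta$, and [9] extends this approach to estimation. Such bounds do not determine the membership advantage. Indeed, Theorem 2 shows that a release can solve this task while the advantage of an attacker without references vanishes.

**Secrecy from Side Information.** Using a legitimate party's better observations for secrecy is a classical idea [3], [18]. It has been applied to testing against independence with an eavesdropper [7], [22]. These works limit what the eavesdropper learns about the source. At $r=m-1$, our attacker can do everything the researcher can, and only membership stays hidden.

**Techniques.** The path $S$ is the observation process of stochastic localization [6]. The link between drift energy and information is due to Duncan [4] and Föllmer; see [16]. Laws that are marginals of vectors with constant sum are called completely mixable [24], and Lemma 3 is an approximate statement of this kind.

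## VIII. Conclusion

In the Gaussian model with $k\ge3$, the cost of discovery is governed by a comparison of two sample sizes. A researcher with more profiles than the attacker has references can be served at vanishing cost. Otherwise, near-certain discovery costs as much as publishing one patient. An evaluation that gives the attacker fewer references than the researcher has profiles can therefore miss a complete failure: by Theorem 1(c), $m$ references trace a member of HBeacon with probability tending to one.

Our results are theoretical. The exponent in Theorem 2 can be very small, and we make no claim that HBeacon is practical on current arrays. Both defenses assume that the institution knows $\lambda$ and knows which patients form the cohort. We leave open the cases $k\le2$ with $r<m$, correlated positions, and the threshold for computationally bounded attackers, to whom tools such as obfuscation [1] may apply.

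## IX. Appendix

### A. Proof of Lemma 1

Let $P$ and $P'$ be the laws of $(S,Y)$ and $(S,Y')$. The sum of the researcher's profiles is a sufficient statistic for her test, and it plays the role of $S_m$. Hence there is an event $E$ with $P(E^c)+P'(E)\le\eta$.

If $\theta$ has law $\nu$, then the path $S_{\le t}$ has density

$$\int e^{\langle\theta,S_t\rangle-t|\theta|^2/2}\,\nu(d\theta)$$

with respect to Wiener measure. The gradient of its logarithm in $S_t$ is the posterior mean $\mu^\nu_t$. By Itô's formula [15], the density at time $m$ equals

$$\exp\Big(\int_0^m\langle\mu^\nu_t,dS_t\rangle-\frac12\int_0^m|\mu^\nu_t|^2dt\Big).$$

We apply this to the law of $\theta$ given $Y$ and to the prior, and divide. With $dW^Y_t=dS_t-\mu_t^Y\,dt$, we obtain

$$L:=\frac{dP}{dP'}=e^{M_m+Q_m/2},\qquad M_t=\int_0^t\langle v_s,dW^Y_s\rangle.$$

Under $P$, the process $e^{M_t-Q_t/2}$ is a nonnegative local martingale, so its mean is at most $1$. Therefore $\mathbb E_P[L\,\mathbf 1_{Q_m<K}]\le e^K$. By Cauchy–Schwarz under $P'$,

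$$P(E\cap\{Q_m<K\})\le\sqrt{P'(E)\;\mathbb E_{P'}[L^2\mathbf 1_{Q_m<K}]}\le\sqrt{\eta e^K}=\eta^{1/4}.$$

Adding $P(E^c)\le\eta$ proves the lemma. ∎

### B. Proof of Lemma 3

Call a finite measure on $\mathbb R$ *balanced* if it is a nonnegative multiple of the marginal of an exchangeable $k$-vector with sum zero. Write $\delta_t$ for the unit mass at $t$. The following properties are immediate.

- Sums and mixtures of balanced measures are balanced.
- Symmetric measures are balanced, since $k$ is even.
- For $1\le j<k$, the measure $\delta_{-t}+\frac j{k-j}\,\delta_{t(k-j)/j}$ is balanced.
- Convolution with a centered Gaussian preserves balance, since we can add an independent exchangeable Gaussian vector with sum zero.

**Splitting the target.** Let $\varphi(t)=\pi^{-1/2}e^{-t^2}$ be the density of $N(0,1/2)$. Write

$$\varphi(t+z)\,dt=\phi_0+\omega,\qquad \phi_0=\varphi(|t|+z)\,dt.$$

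The measure $\phi_0$ is symmetric. The measure $\omega$ is nonnegative and lives on $t<0$. Its mass is at most $2z$, and comparing means gives $\int|t|\,d\omega=z$.

Let $T=\frac12\sqrt{\log(1/z)}$, and note that $T\le k$. Let $\omega'$ be the restriction of $\omega$ to $[-T,0)$. By Markov's inequality, $\omega''=\omega-\omega'$ has mass at most $z/T$.

**Balancing $\omega'$.** For $0<t\le T$, let

$$j(t)=\Big\lceil\frac{kt}{t+T}\Big\rceil\in[1,k/2],\qquad y(t)=\frac{t\,(k-j(t))}{j(t)}\le T.$$

To each unit of $\omega'$-mass at $-t$, attach the mass $j(t)/(k-j(t))$ at $y(t)$. This defines a measure $\nu$ on $[0,T]$ such that $\omega'+\nu$ is balanced. Since $j(t)/(k-j(t))\le2t/T+2/k$, the mass of $\nu$ is at most $2z/T+4z/k\le6z/T$.

Let $\check\nu$ be the reflection of $\nu$. Then

$$N(-z,1)=(\omega'+\nu)*\varphi\;+\;(\phi_0-\nu-\check\nu)*\varphi\;+\;(\check\nu+\omega'')*\varphi. \tag{8}$$

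**The middle term is nonnegative.** It is symmetric, so consider a point $u\ge0$. Put $M(u)=\max_{|y|\le T}\varphi(u-y)$. On the one hand,

$$((\nu+\check\nu)*\varphi)(u)\le12\,(z/T)\,M(u).$$

On the other hand, consider the interval of length one that starts at $\min\{u,T\}$. For $y$ in this interval, $\varphi(u-y)\ge M(u)/e$. The density of $\phi_0$ there is at least $\varphi(T+2)\ge\pi^{-1/2}e^{-8}\sqrt z$. Hence

$$(\phi_0*\varphi)(u)\ge\pi^{-1/2}e^{-9}\sqrt z\;M(u).$$

The second bound exceeds the first when $z\le z_0$.

**Constructing $\zeta$.** The first two terms of (8) are balanced, and the third has mass $p\le7z/T$. With probability $1-p$, draw $\zeta$ as an exchangeable vector with sum zero whose marginal is the normalized sum of the first two terms. With probability $p$, draw $k-1$ entries independently from the normalized third term, and insert the negative of their sum at a uniformly random place.

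The vector $\zeta$ is exchangeable and sums to zero. The law of $\zeta_1$ differs from (8) only through the event that $\zeta_1$ is the inserted entry. This event has probability $p/k\le14z/(k\sqrt{\log(1/z)})$. ∎
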